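\documentclass{article}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,titlesec}
\renewcommand\thesection{\Roman{section}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Universal Consistency of One-Hidden-Layer Expectile Neural Networks: The Exact Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network sieve estimators are known to be consistent when the sieve grows slowly enough. We determine how fast it may grow. Consider expectile regression, which includes least squares, with covariates in $[0,1]^d$ for a fixed $d$. The sieve has $r_n$ sigmoid units, $\ell_1$ bound $V_n$ on the output weights and $\ell_1$ bound $M_n$ on the weights of each unit, all tending to infinity. The estimator is $L_2$ consistent for every distribution with $EY^2<\infty$ if and only if $V_n^2\log\min(M_n,n)=o(n)$. The width plays no role. When the condition fails, there is a discrete distribution with zero expectile function for which every exact minimizer is inconsistent. We also find the best worst-case rate over all such sieves, for bounded responses, arbitrary designs and H\"older smoothness $s<(d+1)/2$. It is the minimax rate $n^{-2s/(2s+d)}$ for $s>1/2$, and the slower rate $(\log n/n)^{2s/(d+1)}$ for $s\le 1/2$. Clipping the fitted network restores the minimax rate.

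\textbf{keywords: neural networks, expectiles, method of sieves, universal consistency}
\end{abstract}

\section{Introduction}

Neural networks are a standard tool for regression. In statistical genetics they are also fitted with the asymmetric squared loss of Newey and Powell \cite{NP}, in order to describe more of the conditional distribution than its mean \cite{LTLL}. The theory of these fits rests on the method of sieves. One minimizes the empirical risk over the networks
\begin{equation}\label{net}
f(x)=\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}),\qquad
\sum_{j=0}^{r_n}|\alpha_j|\le V_n,\qquad \max_j\sum_{i=0}^d|\gamma_{i,j}|\le M_n,
\end{equation}
where $\sigma(u)=1/(1+e^{-u})$, and lets $r_n,V_n,M_n\to\infty$. The first question is how fast these three numbers may grow.

Sufficient conditions go back to White \cite{W}. For least squares, Lugosi and Zeger \cite{LZ} proved universal consistency under $r_nV_n^4\log(r_nV_n)=o(n)$; see also \cite[Chapter 16]{GKKW}. Shen, Jiang, Sakhanenko and Lu \cite{SJSL} proved consistency in the empirical norm under $r_nV_n^2\log(r_nV_n)=o(n)$. It is also understood that weight bounds can replace bounds on the width \cite{Bar,Bach,ZX}. For bounded responses, the general inequality of Srebro, Sridharan and Tewari \cite{SST} yields the sufficient condition $V_n^2\log^3n=o(n)$. For expectile networks, Lin, Shen and Lu \cite{LSL} work under $r_n\log r_n=o(n)$, and their normality theorem needs a passage from the empirical norm to the $L_2(P)$ norm. We know of no earlier condition that is shown to be necessary.

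For covariates in $[0,1]^d$, with $d$ fixed, we prove that the estimator is $L_2(P)$ consistent for every distribution with $EY^2<\infty$ if and only if
\begin{equation}\label{cond}
V_n^2\log\min(M_n,n)=o(n).
\end{equation}
Sufficiency holds for every approximate minimizer (Theorem \ref{cons}). Necessity holds for every exact minimizer, however ties are broken, and even when the true function is zero (Theorem \ref{incons}). Thus $r_n\log r_n=o(n)$ is neither necessary nor sufficient. Consistency in the empirical norm holds in the larger range $V_n=o(n^{(d+1)/(2d)})$, so the passage between the two norms can fail.

The same mechanism limits the rate of convergence. Rate theorems for networks usually clip the fitted function or confine the sieve to a fixed sup-norm ball. With clipping, norm-constrained shallow ReLU networks are minimax on H\"older classes up to logarithms \cite{YZ}. We show that clipping is more than a device of proof. Take bounded responses, arbitrary designs and smoothness $s<(d+1)/2$. Then the unclipped exact minimizer over \eqref{net} can be tuned to the minimax rate if and only if $s>1/2$, in every dimension. For $s\le1/2$ we find its best rate, including the logarithm (Theorem \ref{rate}).

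The upper bounds combine a margin argument \cite{Bar} with Matou\v{s}ek's discrepancy theorem \cite{M95}. Discrepancy was used for uniform approximation by networks in \cite{MaSX}. The main new step is the lower bound. We build a design in which fitting one noisy observation forces the minimizer to take a value of order $V_n$ at an unobserved point, and in which the minimizer itself selects that point among many candidates. The closest results that we know concern linear classes, where least squares without clipping can be inconsistent \cite[Chapter 10]{GKKW}, and can be suboptimal under a norm constraint \cite{VZ}. Our lower bounds for exact minimizers use discrete designs. We do not determine the threshold for exact minimizers under one fixed smooth design.

Section II defines the estimator. Section III proves a one-sided uniform law of large numbers. Sections IV and V prove that \eqref{cond} is sufficient and necessary, and Section VI treats rates.

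\section{Expectile neural networks}

Fix $d\ge1$ and $\tau\in(0,1)$. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times\R$, with $EY^2<\infty$. Put
\[
\ell(u)=|\tau-\one\{u<0\}|\,u^2,\qquad \kappa=\min(\tau,1-\tau).
\]
Since $\ell'$ is piecewise linear with slopes in $[2\kappa,2]$,
\begin{equation}\label{convex}
\kappa v^2\le \ell(u-v)-\ell(u)+\ell'(u)v\le v^2 .
\end{equation}
The conditional expectile $f_\tau$ is defined by $E(\xi\mid X)=0$, where $\xi=\ell'(Y-f_\tau(X))$. It is a weighted conditional mean of $Y$ with weights in $[\kappa,1]$. Hence $f_\tau(X)$ and $\xi$ are square integrable, and $|f_\tau|\le1$ when $|Y|\le 1$. For $\tau=1/2$ it is the regression function.

Let $\F_n$ be the class \eqref{net}, with deterministic finite $r_n,V_n,M_n\to\infty$. We take $n,V_n,M_n\ge3$ and often drop the index $n$. For a measurable estimator $\hat f_n\in\F_n$, put
\[
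R_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i-f(X_i)),\qquad \Delta_n=R_n(\hat f_n)-\min_{f\in\F_n}R_n(f).
\]
The minimum exists because the parameter set is compact. We call $\hat f_n$ an \emph{exact minimizer} if $\Delta_n=0$, and an \emph{approximate minimizer} if $\Delta_n\to0$ in probability.

We write $P$ for the law of $X$, $P_n$ for the empirical measure, and $\|\cdot\|$, $\|\cdot\|_n$ for their $L_2$ norms. We also write $\langle\xi,h\rangle_n=n^{-1}\sum_i\xi_ih(X_i)$. Constants $c,C$ depend only on $d$ and $\tau$, and on $s$ in Section VI, unless stated otherwise. Throughout,
\[
p=\frac{2d}{d+1}<2,\qquad \Lambda=\log\min(M,n),\qquad \delta_n^2=\Big(\frac{V^p}{n}\Big)^{\frac{d+1}{2d+1}}.
\]

Apply \eqref{convex} to $\hat f_n$ and to any $g\in\F_n$, around $f_\tau$. This gives
\[
\kappa\|\hat f_n-f_\tau\|_n^2\le\|g-f_\tau\|_n^2+\langle\xi,\hat f_n-g\rangle_n+\Delta_n,
\]
and therefore
\begin{equation}\label{basic}
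\frac\kappa2\|\hat f_n-g\|_n^2\le2\|g-f_\tau\|_n^2+\langle\xi,\hat f_n-g\rangle_n+\Delta_n .
\end{equation}

\section{Uniform law of large numbers}

The usual two-sided law cannot reach \eqref{cond}. If $Y=0$ and the first coordinate $x_1$ of $X$ is not constant, the single network $f=V\sigma(x_1)$ has $R_n(f)-ER_n(f)$ of order $V^2/\sqrt n$. So that law requires $V=o(n^{1/4})$, whatever the width. We prove a one-sided law instead.

Let $\B$ be the set of networks of any width with $\sum_j|\alpha_j|\le1$. Let $\B_M\subset\B$ consist of those whose units satisfy the last constraint in \eqref{net}. Then $\F_n-\F_n\subset2V\B_M$. We write $\N$ for covering numbers, and we need three known facts.

\begin{thm}\label{known}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] Suppose a set system has at most $Am^d$ traces on any $m$ points. Then its indicators have $L_2(Q)$ covering number at most $C_{A,d}\,\epsilon^{-2d}$ for every probability $Q$ \emph{(\cite{H}, \cite[Lemma 5.14]{M99})}.
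\item[(b)] Suppose a class bounded by one has $L_2(Q)$ covering numbers at most $A\epsilon^{-v}$ for all $\epsilon\le 1$. Then its closed absolutely convex hull has $\log\N(\epsilon)\le C_{A,v}\,\epsilon^{-2v/(v+2)}$ \emph{\cite[Theorem 2.6.9]{VW}}.
\item[(c)] In the setting of (a) with $d\ge2$, every finitely supported probability is approximated within $\epsilon$, uniformly over the sets, by an average of at most $C_{A,d}\,\epsilon^{-2d/(d+1)}$ point masses \emph{(\cite{M95}, with the halving argument in \cite[Chapter 1]{M99})}.
\end{enumerate}
\end{thm}

\begin{lem}\label{entropy}
Let $0<\epsilon\le1$. For every probability $Q$, we have $\log\N(\epsilon,\B,L_2(Q))\le C\epsilon^{-p}$. For every set $S\subset[0,1]^d$ of at most $2n$ points,
\[
\log\N(\epsilon,\B_M,\ell_\infty(S))\le C\epsilon^{-p}\{\Lambda+\log(1/\epsilon)\}.
\]
\end{lem}

\begin{proof}
Since $\sigma$ is a distribution function, every unit is a mixture of indicators of half-spaces. We count $\emptyset$ and $\R^d$ as half-spaces. Half-spaces have $O(m^d)$ traces on $m$ points, so the first claim follows from Theorem \ref{known}(a) and (b).

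Let $S$ have $m\ge2$ points. On $S$, each $f\in\B$ has the form
\[
f(x)=\lambda_+\mu_+\{H:x\in H\}-\lambda_-\mu_-\{H:x\in H\},
\]
where $\lambda_\pm\in[0,1]$ and $\mu_\pm$ are finitely supported probabilities on half-spaces. The sets $\{H:x\in H\}$ have $O(k^d)$ traces on any $k$ half-spaces, because $k$ hyperplanes cut $\R^d$ into $O(k^d)$ faces. By Theorem \ref{known}(c), each $\mu_\pm$ can be replaced, with error $\epsilon/4$, by an average of $O(\epsilon^{-p})$ point masses. For $d=1$ the same follows by taking quantiles of the endpoints, for each orientation. Each half-space has one of $O(m^d)$ traces on $S$. Rounding $\lambda_\pm$ to multiples of $\epsilon/4$ gives
\begin{equation}\label{finite}
\log\N(\epsilon,\B,\ell_\infty(S))\le C\epsilon^{-p}\log m .
\end{equation}
Functions in $\B_M$ are $M/4$-Lipschitz for the maximum norm. So an $\epsilon/2$-cover on a grid of mesh $\epsilon/M$ yields an $\epsilon$-cover on the whole cube. The grid has at most $(3M/\epsilon)^d$ points. Apply \eqref{finite} to $S$ or to the grid, whichever is smaller.
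\end{proof}

The next lemma is a standard relative deviation bound, in the manner of \cite{Bar}.

\begin{lem}\label{margin}
Suppose $\B_M$ has an $\epsilon$-cover of size $\N$ in $\ell_\infty(S)$ for every set $S$ of at most $2n$ points. Let $u\ge1$. With probability at least $1-e^{-u}$, all $f\in\B_M$ satisfy
\[
P(|f|>3\epsilon)\le8P_n(|f|>\epsilon)+k/n,\qquad k=12\{\log(2\N)+u\}.
\]
\end{lem}

\begin{proof}
Suppose $f$ violates the bound, and put $q=P(|f|>3\epsilon)$, so that $nq>k\ge8$. By Chebyshev's inequality, with probability at least $1/2$ an independent second sample has at least $nq/2$ points where $|f|>3\epsilon$. Choose $g$ within $\epsilon$ of $f$ from a cover on the pooled sample. Let $B$ and $B'$ count the points of the first and second samples where $|g|>2\epsilon$. Then $B'\ge nq/2$ and $B\le nq/8$. With $m=B+B'$ we get $m\ge k/2$ and $B'-B\ge3m/5$.

Now swap the $i$th points of the two samples independently with probability $1/2$. This changes neither the cover nor $m$. For fixed $g$, the difference $B'-B$ becomes a sum of at most $m$ random signs. By Hoeffding's inequality the event above has probability at most $e^{-9m/50}\le e^{-k/12}$. Hence a violation has probability at most $2\N e^{-k/12}=e^{-u}$.
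\end{proof}

\begin{thm}[One-sided uniform law]\label{ulln}
Let $P$ be any probability on $[0,1]^d$ and let $u\ge1$. With probability at least $1-e^{-u}$, all $f\in V\B_M$ and $0<T\le V$ satisfy
\[
\|\min(|f|,T)\|^2\le C\|f\|_n^2+\frac{CT^2}{n}\Big\{\Big(\frac VT\Big)^p\Big(\Lambda+\log\frac VT\Big)+u\Big\}.
\]
In particular, taking $T=V$,
\begin{equation}\label{oneside}
\|f\|^2\le C\|f\|_n^2+CV^2(\Lambda+u)/n .
\end{equation}
\end{thm}

\begin{proof}
By homogeneity take $V=1$. For each $j\ge0$, apply Lemma \ref{margin} with $\epsilon_j=2^{-j}$ and with $u+j+1$ in place of $u$. The failure probabilities sum to less than $e^{-u}$. Pointwise,
\[
\min(|f|,T)^2\le36\sum_{\epsilon_j<T}\epsilon_j^2\one\{|f|>3\epsilon_j\},\qquad
\sum_j\epsilon_j^2\one\{|f|>\epsilon_j\}\le\tfrac43f^2 .
\]
With Lemma \ref{entropy}, these give
\[
\|\min(|f|,T)\|^2\le C\|f\|_n^2+\frac Cn\sum_{\epsilon_j<T}\epsilon_j^2\{\epsilon_j^{-p}(\Lambda+j)+u+j\}.
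\]
Since $p<2$, the series is bounded by a constant times its first term.
\end{proof}

\section{Consistency}

We first control the noise term in \eqref{basic}.

\begin{lem}\label{noise}
Given the covariates, let $\zeta_1,\dots,\zeta_n$ be independent, centered and bounded by $b$. Let $u\ge1$. With probability at least $1-2e^{-u}$, all $h\in2V\B$ satisfy
\[
\langle\zeta,h\rangle_n\le\frac\kappa8\|h\|_n^2+C_b\Big(\delta_n^2+\frac un\Big).
\]
\end{lem}

\begin{proof}
Let $Z$ be the supremum of $\langle\zeta,h\rangle_n$ over $h\in2V\B$ with $\|h\|_n\le\delta_n$. By Lemma \ref{entropy} and the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver}, with the stated probability,
\[
Z\le C_bn^{-1/2}\big(V^{p/2}\delta_n^{1-p/2}+\delta_n\sqrt u\big)=C_b\big(\delta_n^2+\delta_n\sqrt{u/n}\big).
\]
The class is star-shaped about zero. So every $h$ in it satisfies
\[
\langle\zeta,h\rangle_n\le Z\max\Big(1,\frac{\|h\|_n}{\delta_n}\Big)\le Z+\frac{2Z^2}{\kappa\delta_n^2}+\frac\kappa8\|h\|_n^2.\qedhere
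\]
\end{proof}

\begin{thm}\label{cons}
Let $r_n,V_n,M_n\to\infty$, let $EY^2<\infty$, and let $\hat f_n$ be an approximate minimizer.
\begin{enumerate}
\item[(i)] If $V_n=o(n^{(d+1)/(2d)})$, then $\|\hat f_n-f_\tau\|_n\to0$ in probability.
\item[(ii)] If $V_n^2\log\min(M_n,n)=o(n)$, then $\|\hat f_n-f_\tau\|\to0$ in probability.
\item[(iii)] If $V_n^2\log n=o(n)$ and $\Delta_n\to0$ almost surely, then $\|\hat f_n-f_\tau\|\to0$ almost surely.
\end{enumerate}
\end{thm}

\begin{proof}
In all three cases $\delta_n\to0$. Fix $\epsilon>0$. Networks are dense in $L_2(P)$ \cite{Hor}, so there is a network $g$ with $\|g-f_\tau\|\le\epsilon$. It lies in $\F_n$ for large $n$. Write $\xi=\zeta+\zeta'$, where
\[
\zeta=\xi\one\{|\xi|\le b\}-E(\xi\one\{|\xi|\le b\}\mid X),
\]
and choose $b$ so that $E\zeta'^2\le\epsilon^2$. Put $h=\hat f_n-g$. We have $\langle\zeta',h\rangle_n\le\kappa\|h\|_n^2/8+2\|\zeta'\|_n^2/\kappa$. Use Lemma \ref{noise} with $u=2\log n$, the Borel--Cantelli lemma and \eqref{basic}. Almost surely, for large $n$,
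\[
\frac\kappa4\|h\|_n^2\le2\|g-f_\tau\|_n^2+\frac2\kappa\|\zeta'\|_n^2+C_{2b}\Big(\delta_n^2+\frac{2\log n}n\Big)+\Delta_n .
\]
By the strong law of large numbers, $\|h\|_n^2\le C\epsilon^2+C\Delta_n+o(1)$ almost surely, where $C$ does not depend on $\epsilon$. This proves (i). Now apply \eqref{oneside} to $h\in2V\B_M$. Take $u=\Lambda\to\infty$ for (ii), and $u=2\log n$ for (iii).
\end{proof}

\section{Inconsistency}

In this section a number $x\in[0,1]$ stands for the point $(x,0,\dots,0)$. We let $n$ run through any infinite sequence of integers. Choose integers $K=K_n$ and numbers $y=y_n>0$ such that $Ky^2/V^2\to0$ and one of the following holds:
\begin{enumerate}
\item[(A)] $K=1$;
\item[(B)] $K\to\infty$, $K\le\min(M,n)^{1/10}$ and $y\ge Ve^{-M^{1/4}}$.
\end{enumerate}
Put
\[
a=2\tau(1-\tau)y,\qquad \eta=\frac a{MV},\qquad h=\frac1{1000M},\qquad L=\frac{160}\kappa,\qquad x_k=\frac k{\sqrt M}.
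\]
Note that $\eta/h=1000a/V\to0$. We define a finite measure $\nu_n$ on pairs $(X,Y)$. It has $K$ groups, and group $k$ consists of three covariate values.
\begin{center}
\begin{tabular}{llll}
\toprule
name & position & mass & response\\
\midrule
anchor & $x_k$ & $LK/n$ & $0$\\
lever & $x_k+\eta$ & $K^{-2/3}/n$ & $(1-\tau)y$ or $-\tau y$, equally likely\\
witness & $x_k+h$ & $(1+\frac13\log K)/n$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
At a lever $\ell'(Y)=\pm a$ with equal probabilities. So the conditional expectile is zero at all three points. The total mass of $\nu_n$ is $O(K^2/n)$, and its covariates lie in $J=(0,(K+1)/\sqrt M]$, an interval that shrinks to zero.

The idea is as follows. To fit a lever while staying near zero at its anchor, a network needs a slope of order $MV$. Its second derivative is at most of order $M^2V$, so it is then of order $V$ at the witness. This is too costly unless the witness is missing from the sample.

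\begin{lem}\label{spike}
There is $\pi_0\in(0,1)$, depending only on $\tau$, with the following property. Let $\Omega\subset(0,1]\times\R$ be finite. For all large $n$, suppose that $(X,Y)$ has law $\nu_n+\nu'+\nu''$, where $\nu'$ is a measure on $\Omega$ and $\nu''$ is a measure of mass at most $\pi_0/n$. Then, with probability at least $\pi_0$, every exact minimizer satisfies
\[
\|\hat f_n\|^2\ge10^{-12}\,\frac{V^2(1+\frac13\log K)}n .
\]
How large $n$ must be depends on $\Omega$, but not on $\nu'$ or $\nu''$.
\end{lem}

\begin{proof}
\emph{Step 1: the sample.} Label each observation by the measure from which it was drawn. Consider the following conditions on those drawn from $\nu_n$:
\begin{itemize}
\item no lever is observed twice;
\item exactly one group $k^*$ has its lever observed and its witness unobserved;
\item every anchor is observed between $LK/2$ and $2LK$ times, and every witness at most $2LK$ times.
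\end{itemize}
By Le Cam's inequality, the counts are within $O(K^4/n)=o(1)$ in total variation of independent Poisson variables. In case (A), the conditions thus have a positive limiting probability. In case (B), the first fails with probability $O(K\cdot K^{-4/3})+o(1)$, and the third fails with probability $o(1)$ by Chernoff's bound. For the second, each group qualifies with Poisson probability
\[
(1-e^{-K^{-2/3}})\,e^{-1}K^{-1/3}\sim\frac1{eK},
\]
so the limiting probability is $e^{-1}e^{-1/e}$. Choose $\pi_0$ so that both limits are at least $3\pi_0$. For large $n$, with probability at least $\pi_0$, the three conditions hold and nothing is drawn from $\nu''$. We work on this event.

Let $\mathcal L(f)$ be the sum of $\ell(Y_i-f(X_i))-\ell(Y_i)$ over the observations drawn from $\nu_n$. Write $x^*=x_{k^*}$.

\emph{Step 2: a competitor.} The function $\varphi(u)=\sigma(u)-\sigma(u/2)$ satisfies $\varphi(0)=0$, $\varphi'(0)=1/8$ and $|\varphi(u)|\le e^{-|u|/2}$. Put
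\[
g_0(x)=\pm\frac V4\,\varphi\big(M(x-x^*)/2\big),
\]
with the sign of $\ell'(Y)$ at the lever of group $k^*$.

Let $z_1<\dots<z_m$ be the covariate values of $\Omega$; for large $n$ they lie to the right of $J$. Let $e_i$ minimize the total loss of the observations at $z_i$, with $e_i=0$ if there are none. These values are bounded in terms of $\Omega$. Put $t_1=z_1/2$ and $t_i=(z_{i-1}+z_i)/2$ for $i\ge2$. We look for
\[
g_1(x)=\beta_0+\sum_{i=1}^m\beta_i\,\sigma\big(M(x-t_i)/2\big)
\]
with $g_1(x^*)=0$ and $g_1(z_i)=e_i-g_0(z_i)$ for all $i$. As $M\to\infty$, the matrix of this linear system tends to the lower triangular matrix of ones. So for large $n$ there is a solution, and
\[
\sum_i|\beta_i|\le C_\Omega(1+Ve^{-c_\Omega M})=o(V).
\]
The network $g=g_0+g_1$ has $m+2$ units, output weights of total size $V/2+o(V)$, and inner weights of size at most $M$. Hence $g\in\F_n$ for large $n$.

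On $J$ we have $|g_1'|\le MVe^{-c_\Omega M}$, after decreasing $c_\Omega$ if needed. Consequently
\[
g(x^*)=0,\qquad g(x^*+\eta)=\pm\frac a{64}(1+o(1)).
\]
The points of all other groups are at distance at least $1/(2\sqrt M)$ from $x^*$, so $|g|\le Ve^{-\sqrt M/8}$ there. In case (A) there are no such points. In case (B) they carry $O(K^2)$ observations. By \eqref{convex} and the conditions in (B), these contribute $o(a^2)$ to $\mathcal L(g)$. The witness of group $k^*$ is unobserved. So \eqref{convex} gives, for large $n$,
\[
\mathcal L(g)\le-a^2\Big(\frac1{64}-\frac1{64^2}+o(1)\Big)\le-\frac{a^2}{80}.
\]
On the observations drawn from $\nu'$, no function has smaller loss than $g$. Therefore every exact minimizer $f$ satisfies
\begin{equation}\label{gain}
\mathcal L(f)\le-a^2/80 .
\end{equation}

\emph{Step 3: curvature.} For $f\in\F_n$, let $S_k$ be the maximum of $|f''|$ on $[x_k,x_k+h]$, with derivatives taken along the axis. We claim that
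\begin{equation}\label{curv}
\sum_{k=1}^KS_k\le5M^2V .
\end{equation}
It suffices to treat one unit $\sigma(wx+b)$ with $0<|w|\le M$. We have $|\sigma''(u)|\le e^{-|u|}$, and the $x_k$ are at least $1/M$ apart. So the sum for this unit is at most
\[
w^2e^{|w|h}\sum_ke^{-|wx_k+b|}\le\frac{2w^2e^{1/1000}}{1-e^{-|w|/M}}\le5M|w|\le5M^2 .
\]
This proves \eqref{curv}. Linear interpolation between the anchor and the witness gives
\begin{equation}\label{interp}
|f(x_k+\eta)|\le|f(x_k)|+\frac\eta h|f(x_k+h)|+\frac{\eta h}2S_k .
\end{equation}

\emph{Step 4: the forced value.} Let $D$ be the set of groups whose lever is observed. The other groups contribute nonnegative terms to $\mathcal L(f)$. Every group in $D$ except $k^*$ has its witness observed. By \eqref{convex},
\[
-\mathcal L(f)\le\sum_{k\in D}\Big\{a|f(x_k+\eta)|-\frac{\kappa LK}2f(x_k)^2-\kappa\one\{k\ne k^*\}f(x_k+h)^2\Big\}.
\]
Insert \eqref{interp} and use $bt-ct^2\le b^2/(4c)$. There are three contributions besides that of the witness of group $k^*$.
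\begin{itemize}
\item The anchors contribute at most $K\cdot a^2/(2\kappa LK)=a^2/320$.
\item The observed witnesses contribute at most $Ka^2(\eta/h)^2/(4\kappa)$. This is $o(a^2)$, since $Ky^2/V^2\to0$.
\item By \eqref{curv}, the curvature terms contribute at most $\frac52a\eta hM^2V=a^2/400$.
\end{itemize}
For an exact minimizer, \eqref{gain} now gives, for large $n$,
\[
a\,\frac\eta h\,|f(x^*+h)|\ge a^2\Big(\frac1{80}-\frac1{320}-\frac1{400}-o(1)\Big)\ge\frac{a^2}{320}.
\]
Since $\eta/h=1000a/V$, we obtain $|f(x^*+h)|\ge10^{-6}V$. The point $x^*+h$ has probability at least $(1+\frac13\log K)/n$, and the lemma follows.
\end{proof}

\begin{thm}\label{incons}
Let $r_n,V_n,M_n\to\infty$, and suppose that \eqref{cond} fails. Then there are a discrete distribution with $EY^2<\infty$ and $f_\tau=0$, and a number $\epsilon>0$, such that
\[
\limsup_{n\to\infty}\Pr\big(\text{every exact minimizer satisfies }\|\hat f_n-f_\tau\|\ge\epsilon\big)>0 .
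\]
If $M_n\ge(\log n)^4$, the distribution can be chosen with $|Y|\le1$.
\end{thm}

\begin{proof}
If $\limsup V_n^2/n>0$, pass to a subsequence on which $V_n^2/n$ is bounded below, and take $K=y=1$. This is case (A).

Otherwise $V_n^2/n\to0$. Pass to a subsequence on which $V_n^2\Lambda/n$ is bounded below, and take
\[
K=\lfloor\min(M,n)^{1/10}\rfloor,\qquad y=V/K .
\]
Then $Ky^2/V^2\to0$ and (B) holds. If $M\ge(\log n)^4$, we take $y=1$ instead. This is allowed because $V\le\sqrt n$ for large $n$, $V^2\ge cn/\log n$ and $K\le n^{1/10}$.

In every case $V^2(1+\frac13\log K)/n$ is bounded below along the subsequence. The mass of $\nu_n$ tends to zero, and so does $\int Y^2d\nu_n\le K^{1/3}y^2/n$.

Put $n_0=1$ and choose $n_1<n_2<\cdots$ from the subsequence, one at a time. Let $\Omega_i$ consist of the pair $(1,0)$ and the supports of $\nu_{n_1},\dots,\nu_{n_{i-1}}$. Take $n_i$ so large that Lemma \ref{spike} applies with $\Omega_i$, the mass of $\nu_{n_i}$ is at most $2^{-i}\pi_0/n_{i-1}$, and $\int Y^2d\nu_{n_i}\le2^{-i}$.

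Let the law of $(X,Y)$ be $\sum_i\nu_{n_i}$, with the remaining mass placed at $(1,0)$. Then $EY^2\le1$ and $f_\tau=0$. At sample size $n_i$, the measure $\nu''=\sum_{j>i}\nu_{n_j}$ has mass at most $\pi_0/n_i$. So Lemma \ref{spike} applies for every $i$.
\end{proof}

Theorems \ref{cons} and \ref{incons} together show that \eqref{cond} is necessary and sufficient. For example, when $V_n=\sqrt n$ the estimator is universally consistent in the empirical norm but not in $L_2(P)$, for every choice of $r_n,M_n\to\infty$.

\begin{rem}
For approximate minimizers and $M\ge n\log n$, the uniform design already shows that \eqref{cond} is needed. Let $Y=0$. With probability tending to one, the first coordinates of the sample leave an empty interval of length at least $\log n/(2n)$. Two units of slope $M/2$ make a bump of height $\min(V,\sqrt n)/2$ on its middle half. The empirical risk of the bump is smaller than every power of $1/n$, while its squared norm is at least $c\min(V^2,n)\log n/n$.
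\end{rem}

\section{Rate of convergence}

Let $\bar f_n=\max(-1,\min(1,\hat f_n))$ be the clipped estimator.

\begin{thm}\label{oracle}
If $|Y|\le1$, then for every design and every exact minimizer,
\begin{align*}
E\|\hat f_n-f_\tau\|^2&\le C\Big\{\inf_{g\in\F_n}\|g-f_\tau\|^2+\delta_n^2+\frac{V^2\Lambda}n\Big\},\\
E\|\bar f_n-f_\tau\|^2&\le C\Big\{\inf_{g\in\F_n}\|g-f_\tau\|^2+\delta_n^2+\frac{V^p\log(nV)}n\Big\}.
\end{align*}
\end{thm}

\begin{proof}
Here $|\xi|\le4$. Fix $g\in\F_n$, combine \eqref{basic} with Lemma \ref{noise}, and integrate the tail over $u$. Since $\delta_n^2\ge1/n$, this gives $E\|\hat f_n-g\|_n^2\le C(\|g-f_\tau\|^2+\delta_n^2)$. The first bound follows by integrating the tail in \eqref{oneside}. For the second, use $|\bar f_n-f_\tau|\le\min(|\hat f_n-g|,2)+|g-f_\tau|$ and Theorem \ref{ulln} with $T=2$.
\end{proof}

Let $\mathcal H_s$ be the unit ball of the H\"older space $C^s([0,1]^d)$. Let $\mathcal P_s$ be the set of distributions with $|Y|\le1$ and $f_\tau\in\mathcal H_s$; the law of $X$ on the cube is arbitrary. The next lemma is a sigmoid version of an approximation bound in \cite{YZ}. We prove it by the Radon transform, as in \cite{MoSX}.

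\begin{lem}\label{approx}
Let $0<s<(d+1)/2$ and $N\ge1$. There is $C_0$, depending only on $s$ and $d$, with the following property. If $V\ge C_0N^{(d+1)/2-s}$ and $r,M\ge N^{d+1}$, then $\inf_{g\in\F_n}\|g-f\|\le CN^{-s}$ for all $f\in\mathcal H_s$ and all $P$.
\end{lem}

\begin{proof}
Extend $f$ to a compactly supported function on $\R^d$ of bounded $C^s$ norm. Let $f_N$ be its smooth Fourier truncation to frequencies $|\omega|\le N$, and let $\psi$ be the Fourier transform of $f_N$. Then $\|f-f_N\|_\infty\le CN^{-s}$. The frequencies $|\omega|\asymp2^j$ of $f$ have $L_2$ norm $O(2^{-js})$. So, with $A=N^{(d+1)/2-s}$,
\[
\int|\omega|^{d+1}|\psi(\omega)|^2d\omega\le CA^2 .
\]
In polar coordinates, $f_N(x)=\int_{S^{d-1}}g_\theta(\theta^Tx)\,d\theta$, where
\[
g_\theta(t)=\frac1{2(2\pi)^d}\int_\R|v|^{d-1}\psi(v\theta)e^{ivt}dv
\]
is real. Plancherel's identity gives $\int\|g_\theta'\|_{L_2(\R)}^2d\theta\le CA^2$. Since $g_\theta$ is band-limited, also $\|g'_\theta\|_\infty\le C\sqrt N\|g_\theta'\|_{L_2(\R)}$. On the cube,
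\[
f_N(x)=\alpha_0+\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}g_\theta'(b)\one\{\theta^Tx>b\}\,db\,d\theta .
\]
The coefficients $g_\theta'(b)$ have total mass at most $CA$. Evaluating at $x=0$ shows that $|\alpha_0|\le CA$ as well.

Replace each indicator by $\sigma(w(\theta^Tx-b))$ with $w=M/(2\sqrt d)$. These units satisfy the constraint in \eqref{net}, and the uniform error is at most $C\sqrt NA/M$. Finally, sample $r$ units independently from the normalized absolute coefficient measure. The resulting network has mean squared $L_2(P)$ error at most $CA^2/r$. Both errors are $O(N^{-s})$.
\end{proof}

\begin{thm}\label{rate}
Let $0<s<(d+1)/2$, let $\hat f_n$ be an exact minimizer, and put
\[
\rho_n=\begin{cases}n^{-2s/(2s+d)},&s>1/2,\\[2pt](\log n/n)^{2s/(d+1)},&s\le1/2.\end{cases}
\]
\begin{enumerate}
\item[(i)] For some $r_n,V_n,M_n\to\infty$, we have $\sup_{\mathcal P_s}E\|\hat f_n-f_\tau\|^2=O(\rho_n)$.
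\item[(ii)] For all $r_n,V_n,M_n\to\infty$, we have $\liminf_n\rho_n^{-1}\sup_{\mathcal P_s}E\|\hat f_n-f_\tau\|^2>0$.
\item[(iii)] For some $r_n,V_n,M_n\to\infty$, we have $\sup_{\mathcal P_s}E\|\bar f_n-f_\tau\|^2=O(n^{-2s/(2s+d)})$. This is the minimax rate over $\mathcal P_s$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bounds.} Take $r=M=n^2$ and $V=C_0N^{(d+1)/2-s}$, with $N\le N_0=n^{1/(2s+d)}$. By Lemma \ref{approx}, the squared approximation error is $O(N^{-2s})$. For $N=N_0$ we have
\[
\frac{V^p}n\asymp N_0^{-2s(2d+1)/(d+1)},\qquad\delta_n^2\asymp N_0^{-2s},\qquad\frac{V^2\Lambda}n\asymp N_0^{1-4s}\log n .
\]
Theorem \ref{oracle} then gives the upper bound in (iii), and gives (i) for $s>1/2$. For $s\le1/2$, take $N=(n/\log n)^{1/(d+1)}\le N_0$. Then $\delta_n^2=O(N_0^{-2s})=O(N^{-2s})$ and $V^2\Lambda/n\asymp N^{-2s}=\rho_n$.

\emph{The minimax bound.} Let $X$ be uniform, and let $Y$ equal $1-\tau$ with conditional probability $q(X)$ and $-\tau$ otherwise. Then
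\[
f_\tau=\frac{\tau(1-\tau)(2q-1)}{\tau q+(1-\tau)(1-q)},
\]
which is a smooth invertible function of $q$ near $1/2$. So every uniformly small function is a conditional expectile in this family. The Kullback--Leibler divergence between two such laws is at most a constant times the squared $L_2$ distance of their expectiles. The classical argument \cite{Stone,Tsy} therefore gives the lower bound $cn^{-2s/(2s+d)}$ for every estimator. This completes (iii), and proves (ii) for $s>1/2$.

\emph{Part (ii) for $s\le1/2$.} It suffices to treat separately the subsequences on which each of the cases below occurs. Put $\epsilon=\rho_n^{1/2}$, and let $\lambda$ be Lebesgue measure on the cube. Suppose that some $f\in\mathcal H_s$ is at $L_2(\lambda)$ distance at least $\epsilon$ from $\F_n$. Then take $X$ uniform and $Y=f(X)$, and the risk is at least $\rho_n$.

Otherwise every $f\in\mathcal H_s$ is within $\epsilon$ of $\F_n$. The ball $\mathcal H_s$ contains a $5\epsilon$-separated set of at least $\exp(c\epsilon^{-d/s})$ elements, by the usual construction with disjoint bumps \cite{Tsy}. Hence
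\begin{equation}\label{big}
\log\N(\epsilon,\F_n,L_2(\lambda))\ge c\epsilon^{-d/s}=c(n/\log n)^{d/(d+1)} .
\end{equation}
By Lemma \ref{entropy}, the left side is at most $C(V/\epsilon)^p$. It follows that
\begin{equation}\label{Vbig}
V^2\ge c\,\epsilon^{2-(d+1)/s}=c\rho_n\,n/\log n .
\end{equation}
In particular $V\ge n^{1/5}$ for large $n$.

We now use Lemma \ref{spike} with $\Omega=\{(1,0)\}$, $\nu''=0$ and $y=1$. The resulting distributions have $f_\tau=0$ and belong to $\mathcal P_s$. If $V\ge\sqrt n$, case (A) shows that the risk is bounded below by a positive constant.

Suppose instead that $V<\sqrt n$. Divide $[0,1]^d$ into $\lceil M\rceil^d$ equal cubes. On each cube, the argument of a unit differs from its value at the center by at most one. The function $\sigma$ is holomorphic and bounded on the strip $|\mathrm{Im}\,z|\le2$. So on each cube the unit is within $C2^{-k}$ of its Taylor polynomial of degree $k$. With $k=\lceil C\log n\rceil$, the class $\F_n$ lies within $\epsilon/2$ of a ball of radius $V+1$ in a linear space of dimension $O(M^d\log^dn)$. Therefore
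\[
\log\N(\epsilon,\F_n,L_2(\lambda))\le CM^d\log^{d+1}n .
\]
Comparison with \eqref{big} gives $M\ge n^{1/(d+2)}$ for large $n$. Then $K=\lfloor n^{1/(10d+20)}\rfloor$ and $y=1$ satisfy (B), and $K/V^2\to0$. By Lemma \ref{spike} and \eqref{Vbig}, the risk is at least $cV^2\log n/n\ge c\rho_n$.
\end{proof}

\end{document}
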